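# Two Fokker–Planck Adjoints under Frozen Noise: A Gap of Exactly One Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a Fokker–Planck constrained objective has an Eulerian particle approximation, built on the backward Kolmogorov equation, and a Lagrangian one, built on the pathwise adjoint. Both converge at each fixed smooth drift. An optimizer that reuses its Brownian paths, however, visits drifts that depend on those paths. We determine when the convergence is uniform over the smooth, time-independent drifts in balls of $H^s(\mathbb R^d)$, $d\ge2$. For nontrivial terminal objectives whose first variation has a bounded gradient, Lipschitz in the measure, the Eulerian gradient is uniformly consistent if and only if $s>d/2-1$. The Lagrangian gradient is uniformly consistent if and only if $s>d/2$. The gap arises because perturbations that are arbitrarily small in $H^{d/2}$ can bring every nonzero pathwise adjoint close to any prescribed curve, while hardly moving the particles.

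**Keywords:** Fokker–Planck equation, adjoint methods, discretize-then-optimize, uniform law of large numbers, regularization by noise

## 1. Introduction

Consider minimizing a terminal objective $\mathcal J(\rho^a_T)$ over drifts $a:\mathbb R^d\to\mathbb R^d$, subject to
$$\partial_t\rho^a+\nabla\cdot(a\rho^a)=\Delta\rho^a,\qquad \rho^a_0=\rho_0 .$$
Write $\psi_\nu=\frac{\delta\mathcal J}{\delta\rho}\big|_\nu$, and let $v^{a,\nu}=\nabla\mu$, where $\mu$ solves the backward Kolmogorov equation
$$\partial_t\mu+a\cdot\nabla\mu+\Delta\mu=0,\qquad\mu_T=\psi_\nu .$$
The gradient of the objective is then $\mathcal G[a]=\int_0^Tv_t^{a,\rho_T^a}\rho^a_t\,dt$.

A particle method draws independent paths $B_{i,t}=X_{i,0}+\sqrt2\,W_{i,t}$ with $X_{i,0}\sim\rho_0$, and solves
$$X^a_{i,t}=B_{i,t}+\int_0^ta(X^a_{i,u})\,du,\qquad \rho^{N,a}_t=\frac1N\sum_{i=1}^N\delta_{X^a_{i,t}} .$$
The pathwise adjoints are given by
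$$\dot Y^a_{i,t}=-\nabla a(X^a_{i,t})^\top Y^a_{i,t},\qquad Y^a_{i,T}=\nabla\psi_{\rho_T^{N,a}}(X^a_{i,T}).\tag{1}$$
With $\Gamma(x,y)=\int_0^Ty_t\,\delta_{x_t}\,dt$, the Eulerian and Lagrangian gradients are
$$\mathcal G^{\rm E}_N[a]=\frac1N\sum_{i=1}^N\Gamma\big(X_i^a,v^{a,\rho_T^{N,a}}(\cdot,X^a_i)\big),\qquad \mathcal G^{\rm L}_N[a]=\frac1N\sum_{i=1}^N\Gamma(X^a_i,Y^a_i).$$
Hellmuth, Li and Yang [7] identified these as the optimize-then-discretize and discretize-then-optimize gradients. They proved the same error bound for both at a fixed drift.

The appeal of $\mathcal G_N^{\rm L}$ is that it is the exact derivative of $a\mapsto\mathcal J(\rho_T^{N,a})$ when the $B_i$ are held fixed. But if the noise is held fixed during optimization, the iterates depend on it, and an estimate at a deterministic drift does not apply to them. This leads us to ask:

> *Are the two adjoints still interchangeable when the drift may depend on the noise?*

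We answer this on the Sobolev scale, for $d\geq2$ and under Assumption 1 below. The negative statements require that $\mathcal G$ not vanish identically.

- **Eulerian gradient.** Convergence is uniform on balls of $H^s$ exactly when $s>d/2-1$ (Section 3).

- **Lagrangian gradient.** Convergence is uniform on balls of $H^s$ exactly when $s>d/2$. Moreover, every $H^{d/2}$-neighborhood of every smooth drift contains drifts at which the nonzero adjoints $Y_i$ approximate arbitrary curves, while $\mathcal G_N^{\rm E}$ and $\mathcal G$ are almost unchanged (Section 4).

- **Stopping tests.** For $d/2-1<s\le d/2$, the particle objective converges uniformly on balls, and the Eulerian first-order residual is reliable. Yet every smooth drift with $\mathcal G\ne0$ is a limit of drifts whose Lagrangian residual tends to zero (Section 5). This range includes $H^1$ regularization in dimensions two and three.

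**Relation to existing work.** Consistency of stationary points of sample average approximations is usually derived from compactness and continuity of the sample gradients; see Milz [9] for infinite dimensions. Tian and Royset [16] showed that uniform laws can fail for subdifferentials of nonsmooth functions. Reppen and Soner [13] showed that feedback controls trained on fixed samples can learn to anticipate the noise; see also [3]. Theorem 2(b) is a continuous-time relative of that effect. The Lagrangian failure is different, since it persists where the objective values converge uniformly.

The exponent $d/2-1$ is familiar from occupation measures of diffusions with a fixed drift [12, 14]. For noise-dependent drifts, the closest work is by Catellier and Gubinelli [4]. They construct Lipschitz flows simultaneously for a Fourier–Lebesgue class which, for Brownian noise, contains $H^s$ with $s>(d+1)/2$. Path-by-path uniqueness [5, 15, 2] allows rougher drifts, one at a time, and [2] also proves stability along a prescribed sequence. We need stability along all weakly convergent sequences at once. To our knowledge, neither the two thresholds nor the possibility of prescribing the adjoint has been established before.

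Several tools are borrowed. Lemma 1 iterates Kaufman's covering estimate [8] and ends with a standard trace inequality [1]. Proposition 1 compares solutions with a flow, as in [15], and uses Zvonkin's transformation, as in [6]. The successive small oscillations in Proposition 2 are in the spirit of Nash [11].

## 2. Setting and Pathwise Stability

Throughout, $d\ge2$. The admissible drifts are
$$\mathcal A=\bigcap_sH^s(\mathbb R^d;\mathbb R^d),\qquad \mathcal A_R^s=\{a\in\mathcal A:\|a\|_{H^s}\le R\}.$$
The space $\mathcal A$ is a separable Fréchet space, and the quantities below are continuous on it, so their suprema are measurable. We omit the index $i$ for a generic particle.

**Assumption 1.** The initial law lies in $\mathcal P_1(\mathbb R^d)$. The objective has a first variation $\psi_\nu\in C^1(\mathbb R^d)$, and for all $\nu,\nu'\in\mathcal P_1(\mathbb R^d)$,
$$\|\nabla\psi_\nu\|_\infty\le C_J,\qquad\|\nabla\psi_\nu-\nabla\psi_{\nu'}\|_\infty\le C_JW_1(\nu,\nu').$$

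Both objectives in the experiments of [7] satisfy this assumption. If $\Phi$ is the stochastic flow of $a$, then $v^{a,\nu}_t(x)=\mathbb E[\nabla\Phi_{t,T}(x)^\top\nabla\psi_\nu(\Phi_{t,T}(x))]$. Let $\widetilde Y^a$ solve (1) with $\rho_T^a$ in place of $\rho_T^{N,a}$. The Markov property gives the correspondence of [7]:
$$\mathcal G[a]=\mathbb E\,\Gamma\big(X^a,v^{a,\rho^a_T}(\cdot,X^a)\big)=\mathbb E\,\Gamma(X^a,\widetilde Y^a).\tag{2}$$

Call an approximation $\mathcal G_N$ *uniformly consistent in $H^s$* if, for every $R>0$ and $\phi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,
$$\sup_{a\in\mathcal A^s_R}|\langle\mathcal G_N[a]-\mathcal G[a],\phi\rangle|\to0\quad\text{almost surely.}$$

**Theorem 1.** *Let $d\ge2$ and $s\ge0$. Suppose that Assumption 1 holds and that $\mathcal G[b]\ne0$ for some $b\in\mathcal A$. Then $\mathcal G_N^{\rm E}$ is uniformly consistent in $H^s$ if and only if $s>d/2-1$, and $\mathcal G^{\rm L}_N$ is uniformly consistent in $H^s$ if and only if $s>d/2$.*

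This follows from the more precise Theorems 2 and 3, with $y_i=0$ in Theorem 3(b).

**Discussion.** A Brownian path is two-dimensional, so functions in $H^\sigma$ should have traces on it when $\sigma>(d-2)/2$. The Eulerian gradient needs the trace of $a$, whereas (1) needs the trace of $\nabla a$. There are two obstacles to turning this count into a proof. When $a$ depends on the noise, $X^a$ is not adapted and Girsanov's theorem is unavailable. In the other direction, changing $\nabla a$ along a trajectory moves the trajectory. We deal with the first obstacle here and with the second in Section 4.2.

Let $\mathcal X_M$ be the random set of all paths $B+\theta$ with $\theta\in H^1(0,T;\mathbb R^d)$ and $\|\dot\theta\|_{L^2}\le M$. The letter $K$ denotes random constants $K\geq1$ with all moments finite. Like the deterministic constants $C$, they may change from line to line.

**Lemma 1 (Traces on all shifted paths).** *Let $\sigma>d/2-1$. There are $\gamma\in(0,1)$ and $K$ such that, almost surely, for all $M$, all $x\in\mathcal X_M$ and all $f\in\bigcap_sH^s$,*
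$$\int_0^T|f(x_t)|^2dt\le K(1+M^2)^\gamma\|f\|^2_{H^\sigma}.$$

*Proof. Step 1: no shift.* Let $\lambda(Q)$ be the time that $B$ spends in a dyadic cube $Q$ of side $r\le1$. From any starting point, its mean is at most $Cr^2\log(e/r)$. The Markov property gives
$$\sum_Q\mathbb E\lambda(Q)^k\le k!\,T\,\big(Cr^2\log(e/r)\big)^{k-1}.$$
Multiply by $r^{(\varepsilon-2)k}$, with $k>2/\varepsilon$, and sum over dyadic $r$. For each $\varepsilon\in(0,1)$ we obtain
$$|\{t:|B_t-z|\le r\}|\le Kr^{2-\varepsilon}\qquad\text{for all }z\in\mathbb R^d,\ r>0.\tag{3}$$

Now split $[0,T]$ into intervals of length $\delta$. If $B$ visits a ball of radius $C\delta^{1/2}$ during one of them, then by Hölder continuity it stays within $K\delta^{1/2-\varepsilon}$ of the center throughout that interval. Hence (3) implies, for each $\eta>0$,
$$B\text{ visits any ball of radius }C\delta^{1/2}\text{ during at most }K\delta^{-\eta}\text{ of the intervals.}\tag{4}$$

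*Step 2: arbitrary shifts.* Fix an integer $k>3$. Let $h=2^{-n}$, $r=h^{k/2}$ and $E=\{t:|B_t+\theta_t-z|\le r\}$. For $0\le j\le k$, split $[0,T]$ into intervals of length $\delta_j=Th^j$, and let $n_j$ count those that meet $E$.

At each level, at most $M^2/h$ intervals $I$ satisfy $\int_I|\dot\theta|^2>h$. Together they have at most $M^2h^{-2}$ children. On every other interval of level $j<k$, the oscillation of $\theta$ is at most $(h\delta_j)^{1/2}=\delta_{j+1}^{1/2}$. Thus $B(E\cap I)$ lies in a ball of radius $C\delta_{j+1}^{1/2}$. Using (4) with $\eta=k^{-2}$, we get
$$n_{j+1}\le Kh^{-1/k}n_j+M^2h^{-2}.$$
It follows that $n_k\le K(1+M^2)h^{-3}$, and so
$$|E|\le K(1+M^2)\,r^{2-6/k}.$$
Monotonicity in $r$ and the bound $|E|\le T$ extend this to all $r>0$.

*Step 3: the trace.* Since $d-2\sigma<2$, we can choose $k$ and $\gamma\in(0,1)$ with $\kappa:=\gamma(2-6/k)>d-2\sigma$. Interpolating with $|E|\le T$ gives $|E|\le K(1+M^2)^\gamma r^\kappa$.

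Let $f=\sum_{j\ge0}f_j$ be a Littlewood–Paley decomposition. Write $f_j=f_j*\zeta_j$, where $\zeta_j=2^{jd}\zeta(2^j\cdot)$ and $\zeta$ is a Schwartz function. Then $|f_j|^2\le C|f_j|^2*|\zeta_j|$, whence
$$\int_0^T|f_j(x_t)|^2dt\le K(1+M^2)^\gamma\,2^{j(d-\kappa)}\|f_j\|_{L^2}^2.$$
Take square roots and sum over $j$. ∎

The strict inequality $\gamma<1$ yields an a-priori bound. Let $s>d/2-1$ and $a\in\mathcal A^s_R$, and put $M=\|a(X^a)\|_{L^2(0,T)}$. Then $X^a\in\mathcal X_M$, so $M^2\le KR^2(1+M^2)^\gamma$. Consequently,
$$X^a\in\mathcal X_{M_*}\quad\text{and}\quad\|X^a-B\|_\infty\le\sqrt T M_*\qquad\text{for all }a\in\mathcal A^s_R,\tag{5}$$
where $M_*^2=(1+KR^2)^{1/(1-\gamma)}$ has all moments. By duality, Lemma 1 also gives
$$\|\Gamma(x,y)\|_{H^{-\sigma}}\le K(1+M)\|y\|_{L^2},\qquad x\in\mathcal X_M.\tag{6}$$

Let $P_m$ be a smooth Fourier cutoff at frequency $2^m$.

**Lemma 2.** *Almost surely, the following hold for every $\sigma>d/2-1$, every $M$, and every sequence $x_n\in\mathcal X_M$ converging uniformly to a path $x$.*

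*(a) If $f_n\in\bigcap_sH^s$ and $f_n\rightharpoonup f$ in $H^\sigma$, then $f_n(x_n)$ converges in $L^2(0,T)$ to a limit depending only on $f$ and $x$.*

*(b) If $y_n\to y$ in $L^2(0,T)$, then $\Gamma(x_n,y_n)\to\Gamma(x,y)$ in $H^{-\sigma}$.*

*Proof.* By weak lower semicontinuity, $x\in\mathcal X_M$. For rational $\sigma'\in(d/2-1,\sigma)$, Lemma 1 gives
$$\|(f_n-P_mf_n)(x_n)\|_{L^2}\le K(1+M)\,2^{-m(\sigma-\sigma')}\|f_n\|_{H^\sigma}.\tag{7}$$
For fixed $m$, $P_mf_n\to P_mf$ locally uniformly. Hence $f_n(x_n)$ is Cauchy, with limit $\lim_m(P_mf)(x)$.

For (b), we may take $y_n=y$, by (6). Choose smooth $f_n$ in the unit ball of $H^\sigma$ that attain at least half the norm of $\Gamma(x_n,y)-\Gamma(x,y)$. Along any weakly convergent subsequence, (a) gives $f_n(x_n)-f_n(x)\to0$ in $L^2$. This proves (b). ∎

**Proposition 1 (Pathwise stability).** *Let $s>d/2-1$ and $a\in H^s$. Outside a null set depending only on $a$, the paths $X^{a_n}$ converge uniformly for every sequence $a_n\in\mathcal A$ with $a_n\rightharpoonup a$ in $H^s$.*

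*Proof.* Let $\Phi^m$ be the flow of $b_m=P_ma$. By (5), all the $X^{a_n}$ lie in one set $\mathcal X_{M_*}$ and stay in one ball $\{|x|\le\varrho\}$. After subtracting the noise, the equations are ODEs. Differentiating $u\mapsto\Phi^m_{u,t}(X^{a_n}_u)$ therefore gives
$$X_t^{a_n}-X_t^{b_m}=\int_0^t\nabla\Phi^m_{u,t}(X^{a_n}_u)\,(a_n-b_m)(X_u^{a_n})\,du.$$
Split $a_n-b_m=(a_n-P_ma_n)+P_m(a_n-a)$. The second term tends to zero locally uniformly. For $\sigma'\in(d/2-1,s)$, estimate (7) yields
$$\limsup_n\|X^{a_n}-X^{b_m}\|_\infty\le C_\omega\,2^{-m(s-\sigma')}\sup_{u\le t,\,|x|\le\varrho}|\nabla\Phi^m_{u,t}(x)|,$$
with $C_\omega$ finite and independent of $m$. By Lemma 7 in the appendix, the right side tends to zero as $m\to\infty$. So $(X^{a_n})$ is Cauchy. ∎

By (5) and dominated convergence, $\rho_T^{a_n}$ also converges in $W_1$ whenever $a_n$ converges weakly in $H^s$. The dependence of the null set on $a$ is harmless, by a classical covering argument.

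**Lemma 3.** *Let $F(a)=F(a,B)$, $a\in\mathcal A^s_R$, take values in a separable Hilbert space and be continuous on $\mathcal A_R^s$ in the topology of $\mathcal A$, with $\mathbb E\sup_a\|F(a)\|<\infty$. Suppose that for each $a\in H^s$, almost surely, $F(a_n)$ converges whenever $\mathcal A_R^s\ni a_n\rightharpoonup a$. Then*
$$\sup_{a\in\mathcal A^s_R}\Big\|\frac1N\sum_{i=1}^NF(a,B_i)-\mathbb EF(a)\Big\|\to0\quad\text{almost surely.}$$

*Proof.* The closed ball of $H^s$ is compact and metrizable in the weak topology. Let $D_{a,\delta}$ be the oscillation of $F$ over the elements of $\mathcal A_R^s$ within distance $\delta$ of $a$. Interlacing sequences shows that $D_{a,\delta}\to0$ almost surely as $\delta\to0$, and hence in mean.

Cover the ball by finitely many such neighborhoods with $\mathbb ED_{a,\delta}<\varepsilon$. In each, apply the strong law to $D_{a,\delta}$ and to $F$ at one smooth drift. The upper limit of the supremum is then at most $2\varepsilon$. ∎

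## 3. Eulerian Formulation

### 3.1. Main Theorem

**Theorem 2.** *Let $d\ge2$ and let Assumption 1 hold.*

*(a) If $s,\sigma>d/2-1$ and $R>0$, then almost surely*
$$\sup_{a\in\mathcal A^s_R}\Big(W_1(\rho_T^{N,a},\rho^a_T)+\|\mathcal G^{\rm E}_N[a]-\mathcal G[a]\|_{H^{-\sigma}}\Big)\to0.$$

*(b) If $s\le d/2-1$, then almost surely, for all $N$, $b\in\mathcal A$, $\varepsilon>0$ and $\phi\in C_c^\infty$,*
$$\sup_{a\in\mathcal A,\ \|a-b\|_{H^s}<\varepsilon}|\langle\mathcal G_N^{\rm E}[a]-\mathcal G[a],\phi\rangle|\ge|\langle\mathcal G[b],\phi\rangle|.$$

*Proof of (a).* Take the finite cover in the proof of Lemma 3 for $F(a)=X_T^a$. It exists by (5) and Proposition 1. Within one neighborhood, changing the drift moves $\rho_T^a$ by at most $\mathbb ED_{a,\delta}$ in $W_1$. It moves $\rho_T^{N,a}$ by at most the sample mean of $D_{a,\delta}$. At each of the finitely many chosen drifts, the empirical measure converges almost surely in $W_1$. This proves the first assertion.

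Next let $F(a)=\Gamma(X^a,v^{a,\rho_T^a}(\cdot,X^a))\in H^{-\sigma}$. Choose $q\in(d,\infty)$ with $s>d/2-d/q$. Then $H^s$ embeds in $L^q$, and compactly in $L^q_{\rm loc}$. By Lemma 6, the functions $v^{a,\nu}$ are uniformly bounded. So (5) and (6) give an integrable bound for $\sup_a\|F(a)\|$.

If $a_n\rightharpoonup a$, Lemma 6 shows that $v^{a_n,\rho_T^{a_n}}$ converges locally uniformly. Proposition 1 and Lemma 2(b) then give convergence of $F(a_n)$. By Lemma 3 and (2), the sample mean of $F$ converges uniformly to $\mathcal G$.

Finally, by Lemma 6 and (6), this sample mean differs from $\mathcal G_N^{\rm E}[a]$ by at most
$$C\,W_1(\rho^{N,a}_T,\rho^a_T)\,\frac1N\sum_iK_i(1+M_{*,i}).$$
This tends to zero uniformly in $a$. ∎

### 3.2. Failure at and below the threshold

In this range the particles can be swept out of the support of $\phi$ at arbitrarily small cost.

*Proof of Theorem 2(b).* It suffices to treat $s=d/2-1$. Fix a unit vector $e$ and an integer $L$. Put $Z=\{B_{i,t}+Lte:i\le N,\ t\le T\}$, and let $Z_r$ be its $r$-neighborhood.

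Splitting $[0,T]$ into $\lceil r^{-2}\rceil$ intervals shows that $\mathbb E|Z_r|\le Cr^{d-2}$ for $r\le1$. Also $|Z|=0$ almost surely. For $d\ge3$ this follows from the same bound. For $d=2$ it follows from Lévy's theorem that a planar Brownian path has zero area [10], together with the Cameron–Martin theorem.

Mollifying $1_{Z_{2r}}$ at scale $r$ gives $\chi^{(r)}\in C_c^\infty$, with values in $[0,1]$ and equal to $1$ on $Z$. Interpolation between integer orders gives
$$\|\chi^{(r)}\|^2_{H^s}\le Cr^{2-d}|Z_{3r}|.$$
By Fatou's lemma, this is almost surely bounded along some sequence $r\to0$. Since $\chi^{(r)}\to0$ in $L^2$, that sequence is weakly null in $H^s$. Mazur's lemma gives convex combinations $\chi_n\to0$ in $H^s$, still equal to $1$ on $Z$.

Set $a_n=b+\chi_n(Le-b)$. These drifts are uniformly bounded, and they tend to $b$ in $H^s$ and in every $L^q$, $2\le q<\infty$. By uniqueness, $X^{a_n}_{i,t}=B_{i,t}+Lte$. Such a path spends time $O(1/L)$ in $\operatorname{supp}\phi$. For large $n$, Lemma 6 bounds $v^{a_n,\nu}$ independently of $L$. Hence
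$$\limsup_n|\langle\mathcal G^{\rm E}_N[a_n],\phi\rangle|\le C_\omega/L.$$

To evaluate the continuum gradient, regard $(a_n)$ as a fixed sequence. By Girsanov's theorem, the relative entropy of the path law for $b$ with respect to that for $a_n$ is $\frac14\int_0^T\!\int|a_n-b|^2\,d\rho^b_t\,dt$. This tends to zero, because $\rho_t^b$ is absolutely continuous for $t>0$. The path laws thus converge in total variation. Since the drifts are uniformly bounded, $\rho_T^{a_n}\to\rho_T^b$ in $W_1$ as well. Lemma 6 now gives $\langle\mathcal G[a_n],\phi\rangle\to\langle\mathcal G[b],\phi\rangle$. Let $L\to\infty$. ∎

## 4. Lagrangian Formulation

### 4.1. Main Theorem

**Theorem 3.** *Let $d\ge2$ and $\sigma>d/2-1$, and let Assumption 1 hold.*

*(a) If $s>d/2$ and $R>0$, then almost surely*
$$\sup_{a\in\mathcal A_R^s}\|\mathcal G^{\rm L}_N[a]-\mathcal G[a]\|_{H^{-\sigma}}\to0.$$

*(b) Almost surely, the following holds for all $N$ and $b\in\mathcal A$. Let $y_1,\dots,y_N\in L^2(0,T;\mathbb R^d)$ be arbitrary, except that $y_i=0$ whenever $Y^b_{i,T}=0$. Then there are $a_n\in\mathcal A$ with*
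$$a_n\to b\ \text{ in }H^{d/2}\cap L^\infty,\qquad Y_i^{a_n}\to y_i\ \text{ in }L^2(0,T).$$
*Along this sequence, in $H^{-\sigma}$,*
$$\mathcal G[a_n]\to\mathcal G[b],\qquad\mathcal G^{\rm E}_N[a_n]\to\mathcal G_N^{\rm E}[b],\qquad\mathcal G_N^{\rm L}[a_n]\to\frac1N\sum_i\Gamma(X_i^b,y_i).$$

Part (a) needs an integrable bound on the adjoint that is uniform over the ball.

**Lemma 4.** *For $s>d/2$, the variable $S=\sup_{a\in\mathcal A^s_R}\int_0^T|\nabla a(X^a_t)|\,dt$ has exponential moments of all orders.*

*Proof.* By Sobolev embedding, $\Lambda=\sup_{\mathcal A_R^s}\|a\|_\infty$ is finite. Extend $B$ to $[0,\infty)$. Let $S(u,t)$ be the supremum of $\int_u^t|\nabla a(B+\theta)|$ over all $a\in\mathcal A_R^s$ and all $\Lambda$-Lipschitz paths $\theta$. Then $S\le S(0,T)$.

The function $S(u,t)$ is subadditive over adjacent intervals. It depends only on the increments of $B$ on $[u,t]$, because constants can be absorbed in $\theta$. Lemma 1 with $\sigma=s-1$ gives $S(u,t)\le C_\omega(t-u)^{1/2}$ on bounded time intervals, so $S(u,\cdot)$ is continuous.

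Define $\tau_0=0$ and $\tau_{k+1}=(\tau_k+1)\wedge\inf\{t\geq\tau_k:S(\tau_k,t)\ge1\}$. By the strong Markov property, the increments of this sequence are i.i.d., and they are strictly positive. For any $\lambda>0$,
$$\mathbb P(S>k)\le\mathbb P(\tau_k<T)\le e^{\lambda T}\big(\mathbb Ee^{-\lambda\tau_1}\big)^k.$$
Since $\mathbb Ee^{-\lambda\tau_1}\to0$ as $\lambda\to\infty$, the claim follows. ∎

*Proof of Theorem 3(a).* Let $F(a)=\Gamma(X^a,\widetilde Y^a)$. Since $|\widetilde Y^a|\le C_Je^S$, Lemma 4, (5) and (6) show that $\sup_a\|F(a)\|_{H^{-\sigma}}$ is integrable.

If $a_n\rightharpoonup a$ in $H^s$, then $\nabla a_n$ converges weakly in $H^{s-1}$, and $s-1>d/2-1$. By Proposition 1 and Lemma 2(a), the coefficients $\nabla a_n(X^{a_n})$ converge in $L^2(0,T)$. The terminal values $\widetilde Y_T^{a_n}$ converge too. Hence $\widetilde Y^{a_n}$ converges uniformly, and $F(a_n)$ converges by Lemma 2(b).

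By Lemma 3 and (2), the sample mean of $F$ converges uniformly to $\mathcal G$. Moreover,
$$\|Y_i^a-\widetilde Y^a_i\|_\infty\le C_Je^{S_i}W_1(\rho_T^{N,a},\rho_T^a).$$
So (6), Theorem 2(a) and the strong law allow us to replace $\widetilde Y_i^a$ by $Y_i^a$. ∎

### 4.2. Prescribing the adjoint

For a tuple $A=(A_1,\dots,A_N)$ of continuous matrix-valued paths, put $\|A\|^2=\sum_i\|A_i\|_\infty^2$. Let $J^{a,A}=(J^{a,A}_i)_i$ solve
$$\dot J_i=\big(\nabla a(X^a_i)+A_i\big)J_i,\qquad J_i(0)=I.$$
Thus $J^{a,0}$ consists of the true Jacobians. We show that any artificial term $A$ can be absorbed into a small change of the drift.

**Proposition 2.** *Almost surely, for all $N$, $b\in\mathcal A$, $A$ and $\varepsilon>0$, there is $a\in\mathcal A$ with*
$$\|a-b\|_{H^{d/2}}\le\varepsilon,\qquad\|a-b\|_\infty\le\varepsilon,\qquad\|J^{a,0}-J^{b,A}\|_\infty\le\varepsilon.$$

Choose a smooth radial function $\eta$, supported in $\{1\le|\xi|\le2\}$, with $\int\eta=d/2$. Define
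$$g(x)=\int\xi\sin(\xi\cdot x)\,\eta(\xi)\,d\xi,\qquad c_r(x)=\frac1r\sum_{j=1}^N\int_0^TA_j(u)\,g\Big(\frac{x-X^b_{j,u}}r\Big)du.$$
Because $g$ is odd, $c_r$ moves the particles by much less than its wavelength $r$. Its derivative, however, averages to $A_i$ along the $i$-th trajectory. The next lemma makes this precise.

**Lemma 5.** *Fix $N$, $b\in\mathcal A$ and Lipschitz tuples $A,A'$, all deterministic. There is $C_0=C_0(d,T)$ such that, in probability as $r\to0$,*
$$\|c_r\|_{L^2}+\|c_r\|_\infty\to0,\qquad\|c_r\|^2_{H^{d/2}}\le C_0\|A\|^2+o(1),\qquad\|J^{b+c_r,A'}-J^{b,A+A'}\|_\infty\to0.$$

*Proof.* Write $x_i=X^b_i$ and $\ell=\log(1/r)$. Steps 1 and 2 concern convergence in probability of functionals of $(x_i)_i$ alone. By Girsanov's theorem, we may take $x_i=B_i$ in these two steps. In the notation of Lemma 8, the choice of $\eta$ gives $\overline g=0$ and $\overline{\nabla g}=I$.

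*Step 1: norms.* By (3) with $\varepsilon=1/2$ and the rapid decay of $g$, we have $\|c_r\|_\infty\le Kr^{1/2}$. Put $G_{kl}(z)=\int g_k(w)g_l(w+z)\,dw$. Then
$$r^{-d}\|c_r\|_{L^2}^2=\sum_{i,j,k,l}r^{-2}\iint\big(A_i(t)^\top A_j(u)\big)_{kl}\,G_{kl}\Big(\frac{x_{i,t}-x_{j,u}}r\Big)du\,dt.$$
By Lemma 8(b), this converges to a deterministic number that is at most $C\|A\|^2$. The Fourier transform of $c_r$ is supported in $\{|\xi|\le2/r\}$, so the $H^{d/2}$ bound follows.

*Step 2: averages along the old trajectories.* Fix $i$ and define
$$D_r=\int_0^T\sup_{|z|\le1}\big(|\nabla c_r|+r|\nabla^2c_r|\big)(x_{i,t}+rz)\,dt,$$
$$E_r(\tau)=\int_0^\tau\Big(r^{-1}c_r(x_{i,t}),\ \nabla c_r(x_{i,t})-A_i(t)\Big)dt.$$
Lemma 8 gives $\mathbb ED_r\le C\ell^{1/2}$, $\mathbb E\|\dot E_r\|^2_{L^2}\le C\ell$ and $\mathbb E\|E_r\|^2_{L^2}\le Cr^2\ell$. Since $\|E_r\|^2_\infty\le2\|E_r\|_{L^2}\|\dot E_r\|_{L^2}$, we get $\mathbb E\|E_r\|_\infty^2\le Cr\ell$. Thus, with probability tending to one,
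$$D_r\le\ell^{2/3},\qquad\|E_r\|_\infty\le r^{1/3}.\tag{8}$$

*Step 3: the new trajectories.* Return to $x_i=X_i^b$ and assume (8). Let $a=b+c_r$ and $Z=X_i^a-x_i$. Then
$$Z_t=\int_0^t\big(a(x_i+Z)-a(x_i)\big)\,du+\int_0^tc_r(x_i)\,du.$$
Until $|Z|$ reaches $r$, Gronwall's inequality gives $|Z|\le Cr^{4/3}e^{\ell^{2/3}}$. For small $r$ this is at most $r^{5/4}$. Hence $\|Z\|_\infty\le r^{5/4}$.

*Step 4: the Jacobians.* Put $Q_r=\nabla a(X_i^a)+A_i'$ and $Q=\nabla b(x_i)+A_i+A_i'$. Let $J_r$ and $J$ be the corresponding fundamental matrices, and set $H(t)=\int_0^t(Q_r-Q)$. For small $r$,
$$\|H\|_\infty\le Cr^{5/4}+r^{1/4}D_r+\|E_r\|_\infty\le r^{1/5},\qquad\int_0^T|Q_r|\le C+\ell^{2/3}.$$
Integration by parts gives
$$J_r(t)-J(t)=\int_0^tQ\,(J_r-J)+H(t)J_r(t)-\int_0^tHQ_rJ_r.$$
Therefore $\|J_r-J\|_\infty\le Cr^{1/5}(1+\ell^{2/3})e^{\ell^{2/3}}\to0$. ∎

One such perturbation is small in $H^s$ for $s<d/2$. To reach $s=d/2$, we use many almost orthogonal ones.

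*Proof of Proposition 2.* Let $\mathcal D\subset\mathcal A$ be countable and dense. Consider Lemma 5 for all $N$, all $b\in\mathcal D$, and all tuples $A,A'$ of polynomials with rational coefficients. For each choice, its conclusions hold almost surely along some sequence $r\to0$. We work on the intersection of these countably many events. Since $J^{b,A}$ is continuous in $(b,A)$, it suffices to treat $b\in\mathcal D$ and polynomial $A$ with rational coefficients.

Choose $n$ with $C_0\|A\|^2<n\varepsilon^2$. Set $A^j=(1-j/n)A$ and $b_0=b$. Given $b_j\in\mathcal D$, apply Lemma 5 to $(b_j,A/n,A^{j+1})$. The resulting $c_r$ are bounded in $H^{d/2}$ and tend to zero in $L^2$. They are thus weakly null in $H^{d/2}$, and
$$\|b_j+c_r-b\|^2_{H^{d/2}}\le\|b_j-b\|_{H^{d/2}}^2+C_0\|A\|^2/n^2+o(1).$$
Take $r$ small, and then take $b_{j+1}\in\mathcal D$ close to $b_j+c_r$. We obtain
$$\|b_{j+1}-b\|^2_{H^{d/2}}\le\|b_j-b\|^2_{H^{d/2}}+\frac{\varepsilon^2}n,$$
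$$\|b_{j+1}-b_j\|_\infty\le\frac\varepsilon n,\qquad\|J^{b_{j+1},A^{j+1}}-J^{b_j,A^j}\|_\infty\le\frac\varepsilon n.$$
Summing over $j$ shows that $a=b_n$ has the required properties. ∎

*Proof of Theorem 3(b).* Suppose $Y^b_{i,T}\ne0$. Since $\mathbb R^d\setminus\{0\}$ is connected, the smooth nonvanishing curves ending at $Y^b_{i,T}$ are dense in $L^2$. By a diagonal argument we may assume that $y_i$ is such a curve. Set
$$A_i=-\frac{y_i\dot y_i^\top}{|y_i|^2}-\nabla b(X^b_i),\qquad\text{so that}\qquad\dot y_i=-\big(\nabla b(X_i^b)+A_i\big)^\top y_i.$$
If $Y^b_{i,T}=0$, set $A_i=0$.

Take $a_n$ from Proposition 2 with $\varepsilon=1/n$. Since $a_n\to b$ uniformly and $b$ is Lipschitz, $X_i^{a_n}\to X_i^b$ uniformly. Hence $Y_{i,T}^{a_n}\to Y^b_{i,T}$, and
$$Y^{a_n}_{i,t}=\big(J_i^{a_n,0}(T)\,J_i^{a_n,0}(t)^{-1}\big)^\top Y^{a_n}_{i,T}\longrightarrow y_i(t)$$
uniformly in $t$.

The drifts $a_n$ are uniformly bounded and converge in every $L^q$, $q\geq2$. So Lemmas 2(b) and 6 give the limits of $\mathcal G_N^{\rm L}[a_n]$ and $\mathcal G_N^{\rm E}[a_n]$. The same lemmas, applied to an independent particle, give the limit of $\mathcal G[a_n]$ by (2), (6) and dominated convergence. ∎

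## 5. Consequences for Optimization

Add a penalty $\frac\beta2\|a\|^2_{H^s}$, with $\beta\ge0$, to the objective. The first-order residual is
$$\operatorname{Res}(a)=\big\|\mathcal G[a]+\beta(1-\Delta)^sa\big\|_{H^{-s}}.$$
Define $\operatorname{Res}^{\rm E}_N$ and $\operatorname{Res}_N^{\rm L}$ in the same way. Then $\operatorname{Res}_N^{\rm L}$ is the norm of the exact gradient of the penalized particle objective.

**Corollary 1.** *Let $d\ge2$ and $d/2-1<s\le d/2$, and let Assumption 1 hold.*

*(a) Almost surely, $\mathcal J(\rho_T^{N,a})\to\mathcal J(\rho^a_T)$ and $\operatorname{Res}_N^{\rm E}(a)\to\operatorname{Res}(a)$, uniformly on each $\mathcal A_R^s$.*

*(b) Let $b\in\mathcal A$ with $\mathcal G[b]\ne0$. Almost surely there are $a_N\in\mathcal A$ with*
$$a_N\to b\ \text{ in }H^s,\qquad\operatorname{Res}(a_N)\to\operatorname{Res}(b),\qquad\operatorname{Res}^{\rm L}_N(a_N)\to0.$$

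*Proof.* Part (a) follows from Theorem 2(a), since $\mathcal J$ is Lipschitz in $W_1$.

For (b), the open set $O=\{\nabla\psi_{\rho^b_T}\ne0\}$ is nonempty, because $\mathcal G[b]\neq0$. By Girsanov's theorem, the measure $\mathbb E[1_O(X^b_T)\int_0^T\delta_{X_t^b}\,dt]$ has a density $p$ that is positive almost everywhere. Put $h=-\beta(1-\Delta)^sb$ and $z_k=(h/p)1_{\{|h|<kp\}}$. Each $z_k$ is bounded, and $z_kp\to h$ in $L^2\subset H^{-s}$. By (6) and the strong law in $H^{-s}$,
$$\frac1n\sum_{i=1}^n1_O(X^b_{i,T})\,\Gamma\big(X_i^b,z_k(X^b_i)\big)\to z_kp\quad\text{almost surely.}$$

Thus, for every $\varepsilon>0$, some finite sum $\sum_{i\in I}\Gamma(X^b_i,u_i)$, with $X^b_{i,T}\in O$ for all $i\in I$, is within $\varepsilon$ of $h$. Since $\rho_T^{N,b}\to\rho_T^b$, we have $Y^b_{i,T}\ne0$ for all $i\in I$ once $N$ is large. Apply Theorem 3(b) with $\sigma=s$, taking $y_i=Nu_i$ for $i\in I$ and $y_i=0$ otherwise. For every large $N$, this produces $a\in\mathcal A$ with
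$$\|a-b\|_{H^s}+|\operatorname{Res}(a)-\operatorname{Res}(b)|+\operatorname{Res}_N^{\rm L}(a)<2\varepsilon.$$
A diagonal choice completes the proof. ∎

For $s>d/2$, Theorem 3(a) shows that the Lagrangian residual also converges uniformly on balls.

## 6. Conclusion

Under frozen noise, uniform consistency of the pathwise adjoint requires exactly one more Sobolev derivative than that of the Kolmogorov adjoint. The difference does not show at a fixed smooth drift, where both gradients converge in $H^{-\sigma}$ for every $\sigma>d/2-1$. Between the two thresholds, the particle objective is uniformly accurate on balls, but smallness of its exact gradient does not certify approximate stationarity.

Our uniform convergence results carry no rate in $N$, and we have not treated $d=1$ or time discretization. The unfavorable drifts are constructed from the sample. We do not claim that a particular descent method finds them, and the construction does not apply when the gradient is evaluated with fresh noise.

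## Appendix A. A-priori Estimates

### A.1. The Kolmogorov adjoint

**Lemma 6.** *Let $d<q<\infty$ and $w(x)=(1+|x|)^{-1}$. For $a,a'\in\mathcal A$ in a bounded subset of $L^q$,*
$$\|v^{a,\nu}\|_\infty\le C,\qquad\|v^{a,\nu}-v^{a,\nu'}\|_\infty\le CW_1(\nu,\nu'),\qquad\|w(v^{a,\nu}-v^{a',\nu})\|_\infty\le C\|w(a-a')\|_{L^q}.$$

*Proof.* The bounded continuous function $v=v^{a,\nu}$ satisfies
$$v_t=e^{(T-t)\Delta}\nabla\psi_\nu+\int_t^T\nabla e^{(u-t)\Delta}(a\cdot v_u)\,du.$$
Hölder's inequality and $w(x)\le(1+|x-y|)w(y)$ give
$$\|w\nabla e^{t\Delta}f\|_\infty\le Ct^{-\frac12-\frac d{2q}}\|wf\|_{L^q},\qquad t\le T.$$
The same bound holds with $w=1$. The singularity is integrable because $q>d$. Apply the singular Gronwall inequality first to $v$ and then to the two differences. ∎

### A.2. Flows of mollified drifts

**Lemma 7.** *Let $s>d/2-1$ and $a\in H^s$, and let $\Phi^m$ be the flow of $b_m=P_ma$. Almost surely, for all $\varepsilon,\varrho>0$,*
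$$\sup_{u\le t\le T,\ |x|\le\varrho}|\nabla\Phi^m_{u,t}(x)|=o(2^{\varepsilon m}).$$

*Proof.* The $b_m$ are bounded in $L^q$ for some $q\in(d,\infty)$, and $\|b_m\|_{C^2}\le C2^{3m}$. Put
$$\Theta_m(y)=\sup_{t\le T}\big(|\nabla\Phi^m_{0,t}(y)|+|\nabla\Phi^m_{0,t}(y)^{-1}|\big).$$

We first bound all moments of $\Theta_m(y)$, uniformly in $m$ and $y$. The operator $\nabla(\lambda-\Delta)^{-1}:L^q\to L^\infty$ has norm $O(\lambda^{(d/q-1)/2})$. So for a large $\lambda$ independent of $m$, contraction and elliptic regularity give a smooth solution of
$$\lambda U-\Delta U-(\nabla U)b_m=b_m,\qquad\|\nabla U\|_\infty\le\tfrac12,\quad\|\nabla^2U\|_{L^q}\le C.$$
With $X_t=\Phi^m_{0,t}(y)$ and $V=(I+\nabla U(X))\nabla_yX$, Itô's formula yields
$$dV=\Big(\lambda\nabla U\,dt+\sqrt2\sum_k\partial_k\nabla U\,dW^k\Big)(I+\nabla U)^{-1}V,$$
where the coefficients are evaluated at $X$.

Let $\Sigma=\int_0^T|\nabla^2U(X_t)|^2dt$. By Itô's formula again, each of $\log|V|$ and $\log|V^{-1}|$ is bounded above by $C(1+\Sigma)$ plus a martingale with quadratic variation at most $C\Sigma$. Moreover,
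$$\sup_y\mathbb E\int_0^\delta|f|(y+\sqrt2W_t)\,dt\le C\delta^{1-d/q}\|f\|_{L^{q/2}}.$$
By Khasminskii's lemma, such integrals over $[0,T]$ have all exponential moments, bounded in terms of $\|f\|_{L^{q/2}}$. Apply this to $|b_m|^2$, which controls the Girsanov density, and to $|\nabla^2U|^2$. Then $\Sigma$ has uniformly bounded exponential moments of every order, and the bound on $\Theta_m(y)$ follows.

Differentiating the variational equation in $y$ gives $|\nabla\Theta_m|\le C2^{3m}\Theta_m^6$ almost everywhere. Apply the embedding $W^{1,2d}\subset L^\infty$ to $\Theta_m^k$ on unit cubes, and sum over the cubes. For every $k$,
$$\mathbb E\sup_{|y|\le2^{4m}}\Theta_m(y)^{2dk}\le C_k2^{10dm}.$$
By the Borel–Cantelli lemma, $\sup_{|y|\le2^{4m}}\Theta_m=o(2^{\varepsilon m})$ for every $\varepsilon>0$.

For large $m$, each $x$ with $|x|\le\varrho$ equals $\Phi^m_{0,u}(y)$ for some $|y|\le2^{4m}$. The identity $\nabla\Phi^m_{u,t}(x)=\nabla\Phi^m_{0,t}(y)\nabla\Phi^m_{0,u}(y)^{-1}$ finishes the proof. ∎

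### A.3. Oscillatory averages

**Lemma 8.** *Let $f(x)=\int\hat f(\xi)e^{\mathrm i\xi\cdot x}d\xi$ be real, with $\hat f$ smooth and supported in $\{1\le|\xi|\le2\}$. Put $\overline f=2\int\hat f(\xi)|\xi|^{-2}d\xi$. Let $h$ be a deterministic Lipschitz function on $[0,T]^2$, let $r\le1/2$, and put $\ell=\log(1/r)$. Define*
$$I_{ij}(t,z)=r^{-2}\int_0^Th(t,u)\,f\Big(z+\frac{B_{i,t}-B_{j,u}}r\Big)du.$$
*Then, uniformly in $t,\tau\in[0,T]$:*

*(a)* $\ \mathbb E\sup_{|z|\le1}|I_{ij}(t,z)|^2\le C\ell$;

*(b)* $\ \mathbb E\Big|\int_0^\tau I_{ij}(t,0)\,dt-\delta_{ij}\,\overline f\int_0^\tau h(t,t)\,dt\Big|^2\le Cr^2\ell$.

*Proof.* Put $\Xi(\zeta)=\min(T,r^2/|\zeta|^2)$. Since $d\ge2$, we have $\int_{|\zeta|\le4}\Xi\le Cr^2\ell$. For $\xi,\xi'$ in the annulus, ordering the two times gives
$$\iint_{[0,T]^2}\big|\mathbb Ee^{\mathrm i\sqrt2(\xi\cdot W_u+\xi'\cdot W_{u'})/r}\big|\,du\,du'\le2r^2\,\Xi(\xi+\xi').\tag{9}$$

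(a) If $i\ne j$, condition on $B_{i,t}$ and $B_{j,0}$. If $i=j$, split the integral at $u=t$ and use the forward and backward Brownian motions from that time. Expanding the square in Fourier variables and using (9) gives $\mathbb E|I_{ij}(t,z)|^2\le C\ell$, uniformly in $z$. The same holds for all derivatives in $z$, so Sobolev embedding gives (a).

(b) If $i\ne j$, condition on the initial positions and apply (9) to both particles. The second moment is at most $C\int_{|\zeta|\le4}\Xi^2\le Cr^2\ell$.

Let $i=j$. Then $\mathbb EI_{ii}(t,0)=\int_0^Th(t,u)k_r(t-u)\,du$, where
$$k_r(u)=r^{-2}\int\hat f(\xi)e^{-|u||\xi|^2/r^2}d\xi.$$
This kernel satisfies $\int_{\mathbb R}k_r=\overline f$ and $|k_r(u)|\le Cr^{-2}e^{-|u|/r^2}$. Hence the expression inside the absolute value in (b) has mean $O(r^2)$.

For the variance, consider the covariance of $e^{\mathrm i\xi\cdot(B_t-B_u)/r}$ and $e^{\mathrm i\xi'\cdot(B_{t'}-B_{u'})/r}$. It vanishes unless the two time intervals overlap. If they do, let $g_1,g_2,g_3$ be the consecutive gaps between the four ordered times. The covariance is then bounded by
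$$e^{-(g_1+g_3)/r^2}\Big(e^{-|\xi\pm\xi'|^2g_2/r^2}+e^{-2g_2/r^2}\Big),$$
where the sign depends on the orientations of the intervals. Integration over the four times gives at most $Cr^4(\Xi(\xi\pm\xi')+r^2)$. Multiplying by $r^{-4}$ and integrating in $\xi,\xi'$ bounds the variance by $Cr^2\ell$. ∎
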